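\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\bel}{\mathsf{bel}}
\newcommand{\lbel}{\underline{\mathsf{bel}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Balance and maximin optimality of predictive random sets:
a counterexample and a short repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
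\maketitle

\begin{abstract}
When several assertions are assessed with one inferential model (IM), a single
predictive random set has to serve them all. The main theorem of Martin, Xu,
Zhang and Liu (2014) says that a balanced choice, one that respects the
symmetries of the problem, is maximin optimal. We show that this theorem is false
as stated, so it has no proof at full strength. In their regression problem with
two or more predictors, no predictive random set has the claimed optimality. We
then prove corrected statements. If the worst case over symmetries is taken for
each data set, a few lines show that nothing is lost by requiring balance. An
equally short argument shows that the hyper-cube uniquely maximizes the belief
guaranteed by a t-statistic of given size, for every design. Finally, we
determine exactly when the hyper-cube is maximin among boxes in terms of power.
\end{abstract}

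\section{Introduction}
\label{S:intro}

\subsection{Background}

The inferential model (IM) framework of \citet{ml2013} turns data into calibrated
degrees of belief by predicting an unobserved auxiliary variable with a random
set. Many random sets give valid inference, so the choice among them rests on
efficiency. \citet{ml2013} treat one assertion at a time and note that the best
choice depends on the assertion. More recently, \citet{raner2026} compares IMs by
a Choquet risk, for which he gives a reduction to equivariant procedures, and
\citet{wl2026} obtain optimality in the Behrens--Fisher problem by projecting
predictive random sets onto one coordinate.

Variable selection involves many assertions at once. For such problems,
\citet{mxzl} introduce a group $\G$ of symmetries and call a predictive random
set \emph{balanced} if its focal elements are $\G$-invariant. Their Definition~6
calls it \emph{maximin optimal} if it maximizes
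\begin{equation}
\label{eq:criterion}
\min_{g\in\G_A}\prob_\theta\{\bel_{gX}(A;\cS)>1-r\},
\qquad \G_A=\{g\in\G: gA=A\},
\end{equation}
over admissible $\cS$, simultaneously for every union $A$ of the assertions of
interest, every $\theta\in A$ and every $r$; the notation is reviewed in
Section~\ref{S:im}. Their main result, Theorem~4, states that balance implies
maximin optimality. Their Corollary~1 deduces that a hyper-cube is maximin
optimal in regression. We know of no other proof of these statements, and of no
earlier counterexample.

\subsection{Lack of optimality: an illustration}
\label{SS:example}

Take the opening example of \citet{mxzl}, where $X=\theta+U$ and
$U\sim\nm_2(0,I)$, with $\G$ the group of signed permutations. Let
$A=\{\theta_1\ne0\}$, so that $\G_A$ consists of the sign changes. The random
square $\cC=\{u:\|u\|_\infty\le\|U\|_\infty\}$ is balanced, and the random strip
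$\cS=\{u:|u_1|\le|U_1|\}$ is an admissible competitor. A focal element supports
$A$ exactly when it misses the line $u_1=x_1$, so
\[
\bel_x(A;\cC)=\{2\Phi(|x_1|)-1\}^2,
\qquad
\bel_x(A;\cS)=2\Phi(|x_1|)-1 .
\]
Neither expression changes under $\G_A$, and the first is the square of the
second. The strip therefore has a strictly larger value of \eqref{eq:criterion}
for every $\theta\in A$ and every $r\in(0,1)$. At $\theta_1=2$ and $r=0.05$, for
instance, the values are about $0.52$ and $0.41$. This disproves the theorem.

The argument in Appendix~A.5 of \citet{mxzl} replaces a focal element $S$ by its
core $\bigcap_{g\in\G_A}gS$. There are two gaps. The core usually has less
probability than $S$, so it is not a competitor at the same level $r$. Also, two
different invariant sets are never compared: above, both the square and the strip
are their own cores.

\subsection{Main contributions}

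First, we show that no extra hypothesis on the predictive random set can save the
theorem, since in regression its conclusion is unattainable
(Proposition~\ref{prop:none}). The criterion itself has to change. Our positive
results are thus replacements for the original statement, and none is equivalent
to it.

Second, we give a general replacement (Theorem~\ref{thm:hull}). The idea of
symmetrizing focal elements is that of \citet{mxzl}, and goes back to the
Hunt--Stein theory \citep[Ch.~8]{lr2005}. The change is to use the union of the
sets $gS$, which cannot lose probability, and to move the minimum inside the
probability in \eqref{eq:criterion}. The proof needs no decomposition into simple
assertions and no preliminary results on the shape of focal elements.

Third, we establish two senses in which the hyper-cube is optimal.
Theorem~\ref{thm:cube} holds for every design. It uses a containment argument
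familiar from simultaneous testing; compare \citet{gabriel1969} and
\citet[Theorem~2.1]{lrs2005}. Theorem~\ref{thm:box} keeps the minimum outside the
probability and keeps the uniformity in $(A,\theta,r)$. Related results on
allocating error among several tests, under other criteria, are in
\citet{spjotvoll1972} and \citet{phw2011}.

\subsection{Outline of the paper}

Section~\ref{S:im} fixes notation. Section~\ref{S:general} contains the general
result and Section~\ref{S:reg} the results for regression. Section~\ref{S:discuss}
is a brief discussion, and two proofs are given in the Appendix.

\section{IMs for regression}
\label{S:im}

\subsection{Predictive random sets}

Consider an association $X=a(\theta,U)$ with $U\sim\prob_U$ on a space $\UU$, and
write $\prob_\theta$ for the sampling distribution. For an assertion $A$ about
$\theta$, put
\[
\Theta_x(u)=\{\theta:x=a(\theta,u)\},\qquad
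\UU_A(x)=\{u:\Theta_x(u)\subseteq A\}.
\]
An \emph{admissible} predictive random set $\cS$ is specified by a nested family
of closed sets, its focal elements, which includes $\varnothing$ and $\UU$. Its
belief function is
\begin{equation}
\label{eq:bel}
\bel_x(A;\cS)=\sup\{\prob_U(S): S\text{ is a focal element and }
S\subseteq\UU_A(x)\}.
\end{equation}
Call $\cS$ \emph{exact} if, in addition, it has one focal element $S_r$ with
$\prob_U(S_r)=1-r$ for each $r\in(0,1)$. \citet{mxzl} assume this of all the sets
compared in \eqref{eq:criterion}. By nesting, a focal element of probability
greater than $1-r$ contains $S_r$, so for exact $\cS$,
\begin{equation}
\label{eq:nest}
\bel_x(A;\cS)>1-r\quad\Longrightarrow\quad S_r\subseteq\UU_A(x).
\end{equation}
This is one direction of their Lemma~1, and is a standard feature of consonant
belief functions \citep{shafer1976}.

\subsection{The regression association}
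\label{SS:reg}

In a Gaussian linear model with $p$ predictors, the rescaled least-squares
estimator satisfies
\[
\hat\theta=\theta+\hat\sigma U,\qquad U\sim\mathsf{t}_p(0,L;\nu),
\]
where $\nu=n-p-1\ge1$ and $L$ is a nonsingular correlation matrix determined by
the design. We also allow a known variance, in which case $\hat\sigma=\sigma$ and
$U\sim\nm_p(0,L)$. The data are $x=(\hat\theta,\hat\sigma)$, and
$T=\hat\theta/\hat\sigma$ is the vector of t-statistics. The true $\sigma$ is held
fixed. Under $\prob_0$, the law of $T$ is $\prob_U$, which has a positive
continuous density and identical symmetric marginals. Since $\theta$ enters only
as the mean of the Gaussian vector $\hat\theta$, we have
$\prob_\theta\to\prob_0$ in total variation as $\theta\to0$.

The assertions of interest are $A_j=\{\theta_j\ne0\}$ and their unions
$A_K=\bigcup_{j\in K}A_j$, for nonempty $K\subseteq\{1,\dots,p\}$. Solving the
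association gives
\begin{equation}
\label{eq:aevent}
\UU_{A_K}(x)=\{u:u_K\ne T_K\}.
\end{equation}
The hyper-cube $\cC$ has focal elements $[-c,c]^p$, and $C_r$ denotes the one of
probability $1-r$. If $F$ is the distribution function of $\|U\|_\infty$, then
\begin{equation}
\label{eq:cube}
\bel_x(A_K;\cC)=F(\|T_K\|_\infty).
\end{equation}
Here $\G$ is the group of signed permutations, acting on $\hat\theta$, $\theta$
and $u$ and fixing $\hat\sigma$.

\section{General optimality results}
\label{S:general}

\subsection{Setup}

Let a group $\G$ act on the data, the parameter and the auxiliary variable, with
$g\,a(\theta,u)=a(g\theta,gu)$. We do not assume that $\prob_U$ is invariant.
Since $\Theta_{gx}(gu)=g\Theta_x(u)$,
\begin{equation}
\label{eq:equi}
\UU_{gA}(gx)=g\,\UU_A(x),\qquad g\in\G .
\end{equation}
Fix a subgroup $\HH$ of $\G$; the cases of interest are $\G$ and $\G_A$.

\begin{defn}
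A predictive random set is \emph{$\HH$-balanced} if its focal elements are
$\HH$-invariant. The \emph{hull} of a set $S\subseteq\UU$ and the
\emph{worst-case belief} in $A$ are
\[
\HH S=\bigcup_{g\in\HH}gS,\qquad
\lbel_x(A;\cS)=\inf_{g\in\HH}\bel_{gx}(gA;\cS).
\]
\end{defn}

For $\HH=\G_A$, the quantity $\prob_\theta\{\lbel_X(A;\cS)>1-r\}$ is
\eqref{eq:criterion} with the minimum moved inside the probability.

\subsection{Balance and optimality}

A balanced set is maximin among all the sets that symmetrize to it. The
comparison holds for each $x$, and hence in distribution for every $\theta$ and
at every level $r$.

\begin{thm}
\label{thm:hull}
Let $\cS^\star$ be admissible and $\HH$-balanced. Let $\cS$ be exact, with each
hull $\HH S_r$ a focal element of $\cS^\star$. Then, for all $x$ and $A$,
\[
\lbel_x(A;\cS)\le\bel_x(A;\cS^\star)=\lbel_x(A;\cS^\star).
\]
\end{thm}

\begin{proof}
Suppose $\lbel_x(A;\cS)>1-r$. By \eqref{eq:nest} and \eqref{eq:equi},
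$g^{-1}S_r\subseteq\UU_A(x)$ for all $g\in\HH$, that is,
$\HH S_r\subseteq\UU_A(x)$. Hence
$\bel_x(A;\cS^\star)\ge\prob_U(\HH S_r)\ge1-r$. As $r$ was arbitrary, the
inequality follows. The equality holds because an invariant set lies in
$g\,\UU_A(x)$ if and only if it lies in $\UU_A(x)$.
\end{proof}

\begin{cor}
\label{cor:complete}
Suppose hulls of closed sets are closed, as they are for a finite or compact
group acting continuously. Then for every exact $\cS$ there is an admissible
$\HH$-balanced $\cS^\star$ whose worst-case belief is at least that of $\cS$ for
all $x$ and $A$.
\end{cor}

\begin{proof}
The hulls of the focal elements of $\cS$ are closed, nested and invariant. Take
them as the focal elements of $\cS^\star$.
\end{proof}

For a scalar normal mean under sign change, for example, Theorem~\ref{thm:hull}
shows that the centered interval is maximin among exact predictive random sets
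made of intervals containing zero. The condition on hulls cannot be dropped: the
square and the strip of Section~\ref{SS:example} are both $\G_A$-balanced, and the
square is worse.

\section{Model uncertainty in regression}
\label{S:reg}

\subsection{The original criterion cannot be met}

We return to the setting of Section~\ref{SS:reg}. The minimum in
\eqref{eq:criterion} never moves $A_1$ to $A_2$, so a competitor is free to
specialize in one of them. No single predictive random set can match both
specialists.

\begin{prop}
\label{prop:none}
Let $p\ge2$. For any design, and with the variance known or unknown, no exact
predictive random set is maximin optimal in the sense of \eqref{eq:criterion}.
\end{prop}

\begin{proof}
See Appendix~\ref{A:none}.
\end{proof}

In particular, Corollary~1 of \citet{mxzl} fails whenever $p\ge2$.

\subsection{Optimal IM for assertions about the model}

The remedy is to let the worst case range over the variables too. For $t>0$,
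define
\[
w(t;\cS)=\min_{1\le j\le p}\ \inf_{x:\,|T_j|\ge t}\bel_x(A_j;\cS).
\]
This is the belief in a variable's relevance that is guaranteed once its
t-statistic reaches $t$ in absolute value. Because belief is monotone in the
assertion, it is also the infimum of $\bel_x(A_K;\cS)$ over all $K$ and $x$ with
$\|T_K\|_\infty\ge t$. The next result puts no restriction on the design or on
the shape of the competing focal elements.

\begin{thm}
\label{thm:cube}
Every exact $\cS$ satisfies $w(t;\cS)\le F(t)=w(t;\cC)$ for all $t>0$. If equality
holds for all $t$, then $S_r=C_r$ for all $r\in(0,1)$.
\end{thm}

\begin{proof}
Suppose $w(t;\cS)>1-r$. By \eqref{eq:nest} and \eqref{eq:aevent}, no point of
$S_r$ has a coordinate of absolute value $t$ or more. So $S_r\subseteq(-t,t)^p$
and $1-r\le F(t)$. This proves the bound, and \eqref{eq:cube} shows that $\cC$
attains it. If $w(\cdot\,;\cS)=F$, the inclusion holds whenever $F(t)>1-r$, so
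$S_r\subseteq C_r$. Since $\prob_U$ has a positive density, a closed subset of
$C_r$ with the same probability is $C_r$ itself.
\end{proof}

\subsection{Maximin power among boxes}

To stay closer to \eqref{eq:criterion}, keep the minimum outside the probability
but extend it to the whole group:
\begin{equation}
\label{eq:full}
\min_{g\in\G}\prob_\theta\{\bel_{gX}(gA;\cS)>1-r\}.
\end{equation}
Restrict attention also to focal elements that are boxes, meaning products of
closed intervals. This is the class from which \citet{mxzl} select the
hyper-cube. Their conclusion then holds in exactly one case.

\begin{thm}
\label{thm:box}
Let $p\ge2$. The hyper-cube maximizes \eqref{eq:full} among exact predictive
random sets supported on boxes, simultaneously for all $A=A_K$, $\theta\in A$ and
$r\in(0,1)$, if and only if the variance is known and $L=I$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:box}.
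\end{proof}

\begin{remark}
The restriction to boxes is needed. Let $\sigma=1$ be known, $L=I$, $p\ge2$ and
$A=\{\theta\ne0\}$, so that \eqref{eq:criterion} and \eqref{eq:full} coincide.
Take $\theta=e_1$, the first unit vector. The sublevel sets of
$\psi(u)=\sum_j\cosh u_j$ define an exact balanced predictive random set. For it,
and for $\cC$, the criterion equals $\prob_\theta\{T\notin S_r\}$. By invariance,
this is also the probability of $\{T\notin S_r\}$ under the equal mixture of the
laws $\nm_p(\pm e_j,I)$, whose likelihood ratio to $\prob_0$ is proportional to
$\psi$. A sublevel set of the strictly convex $\psi$ differs from a cube on a set
of positive measure, so the Neyman--Pearson lemma shows that $\cC$ is strictly
worse. Thus the original theorem fails even if the competitors must be balanced.
\end{remark}

\section{Discussion}
\label{S:discuss}

Balance does not imply optimality in the sense of \eqref{eq:criterion}. It can,
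however, be imposed without lowering worst-case belief
(Corollary~\ref{cor:complete}). Choosing among balanced sets requires a further
decision about which assertions matter most. If these concern the individual
variables, Theorem~\ref{thm:cube} singles out the hyper-cube and so supports the
procedure that \citet{mxzl} recommend. Their validity results, Theorems~5 and~6,
do not use optimality and are unaffected.

The counterexamples for the ``only if'' part of Theorem~\ref{thm:box} have $r$
close to one. They rule out uniform optimality, but we have not identified the
best box under \eqref{eq:full} at a fixed small $r$ when the coordinates of $U$
are dependent.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:none}}
\label{A:none}

Suppose $\cS$ is maximin optimal, fix $r\in(0,1)$, and let
$E_j=\{\bel_X(A_j;\cS)>1-r\}$. By \eqref{eq:aevent}, this event depends on $T_j$
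alone. The slabs $\{u:|u_j|\le c\}$ form an exact competitor. Its belief in $A_j$
is $F_1(|T_j|)$, where $F_1$ is the distribution function of $|U_1|$, and this is
unchanged by $\G_{A_j}$. Optimality of $\cS$ therefore gives
\[
\prob_\theta(E_j)\ge\prob_\theta\{F_1(|T_j|)>1-r\},\qquad\theta\in A_j .
\]
Letting $\theta\to0$ yields $\prob_0(E_j)\ge r$. On the other hand,
$T\notin\UU_{A_j}(X)$, so \eqref{eq:nest} gives $E_j\subseteq\{T\notin S_r\}$, an
event of $\prob_0$-probability $r$. Hence $E_1$ and $E_2$ both have probability
$r$ and coincide almost surely under $\prob_0$. But $E_1\setminus E_2$ is then the
event that $(T_1,T_2)$ lies in a product of two sets of positive Lebesgue measure.
Since $T$ has a positive density, this event has positive probability, a
contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:box}}
\label{A:box}

\emph{Sufficiency.} Rescale so that $\sigma=1$ and $T\sim\nm_p(\theta,I)$. Let $Z$
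have the standard normal law $\gamma$. For $q\in[0,1]$, define
$c(q)\in[0,\infty]$ by $\prob\{|Z|\le c(q)\}=q$, and put
$h_\delta(q)=\prob\{|Z+\delta|\le c(q)\}$. We need two facts about $h_\delta$.

First, for any interval $B$,
\begin{equation}
\label{eq:sign}
\tfrac12\prob\{Z+\delta\in B\}+\tfrac12\prob\{Z+\delta\in-B\}
=e^{-\delta^2/2}\int_B\cosh(\delta z)\,\gamma(dz)\ge h_\delta(\gamma(B)).
\end{equation}
Indeed, $\cosh(\delta z)$ is nondecreasing in $|z|$, so among sets of given
$\gamma$-measure the integral is smallest for the centered interval.

Second, $h_\delta$ is a power series in $q$ with nonnegative coefficients. (For
$c$, this is a classical property of the inverse error function.) On $[0,1)$,
\[
c'=\sqrt{\pi/2}\;e^{c^2/2},\qquad h_\delta'=e^{-\delta^2/2}\cosh(\delta c),
\]
so by induction all derivatives of $c$, and then of $h_\delta$, are nonnegative.
Bernstein's theorem \citep[Ch.~IV]{widder1941} says that a smooth function on
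$[0,1)$ that is nonnegative together with all its derivatives equals its
Maclaurin series there. The expansion of $h_\delta$ extends to $q=1$ by
continuity and monotone convergence.

Now let $S_r=B_1\times\dots\times B_p$ and $q_k=\gamma(B_k)$. The geometric mean
of the $q_k$ is $q=(1-r)^{1/p}$. Draw $g$ uniformly from $\G$. Then
$g^{-1}S_r=\prod_j s_jB_{\tau(j)}$, where the signs $s_j$ and the permutation
$\tau$ are uniform and independent. We have
\begin{equation}
\label{eq:average}
\E_g\,\prob_\theta\{T_j\in s_jB_{\tau(j)}\text{ for all }j\in K\}
\ge\E_\tau\prod_{j\in K}h_{\theta_j}(q_{\tau(j)})
\ge\prod_{j\in K}h_{\theta_j}(q).
\end{equation}
The first step uses independence and \eqref{eq:sign}. For the second, expand the
product of power series and apply Jensen's inequality to each monomial:
\[
\E_\tau\prod_{j\in K}q_{\tau(j)}^{m_j}
\ge\exp\Bigl(\sum_{j\in K}m_j\,\E_\tau\log q_{\tau(j)}\Bigr)
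=\prod_{j\in K}q^{m_j}.
\]
By \eqref{eq:nest}, \eqref{eq:aevent} and \eqref{eq:equi}, the event in
\eqref{eq:average} is disjoint from $\{\bel_{gX}(gA_K;\cS)>1-r\}$. A minimum is at
most an average, so \eqref{eq:full} is at most $1-\prod_{j\in K}h_{\theta_j}(q)$.
By \eqref{eq:cube} and $F(c(q))=1-r$, this is the value for $\cC$.

\medskip

\emph{Necessity.} Let $f$ be the density of $U$, let $f_1$ be its common marginal
density, and put $\kappa(u)=f(u)/\prod_jf_1(u_j)$. In each remaining case there is
a $v$ with $\kappa(v)>\kappa(0)$. If the variance is unknown, $\kappa(s,\dots,s)$
grows like $s^{\nu(p-1)}$ as $s\to\infty$. If it is known and $L\ne I$, then $L$
has trace $p$ and so has an eigenvalue $\lambda>1$. A corresponding unit
eigenvector $v$ has $\kappa(v)=\kappa(0)e^{(1-1/\lambda)/2}$.

Let $B=B_1\times\dots\times B_p$ be the box centered at $v$ whose sides each have
marginal probability $\eps$. As $\eps\to0$, we have
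$\prob_U(B)/\eps^p\to\kappa(v)$, while for the corresponding cube centered at the
origin the limit is $\kappa(0)$. Fix $\eps$ so small that $B$ has more probability
than this cube, and put $1-r=\prob_U(B)$. The sides of $C_r$ then have marginal
probability $\eps'>\eps$.

The dilates $v+s(B-v)$, $s>0$, define an exact $\cS$ supported on boxes, with
$S_r=B$. For each $g\in\G$ there is a $k$ with $gA_1=A_k$ and $(gT)_k=\pm T_1$. If
$(gT)_k\notin B_k$, then $(gT)_k$ also misses the $k$th side of a slightly larger
dilate, so $\bel_{gX}(gA_1;\cS)>1-r$. Now take $A=A_1$ and let $\theta\to0$ in
$A_1$. Since $\G$ is finite, the lower limit of \eqref{eq:full} for $\cS$ is at
least $1-\eps$. For $\cC$ the limit is $1-\eps'<1-\eps$. So $\cS$ is strictly
better for all sufficiently small $\theta\in A_1$. \qed

\end{document}
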